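# Learning Every Probability of a Markov Random Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans and Meka showed that a $t$-wise Markov random field (MRF) of bounded width can be learned *pointwise*: from $\tilde O(n^{4t}/\varepsilon^4)$ samples, one can estimate the probabilities of all $2^n$ configurations to within a factor $1\pm\varepsilon$. We determine the sample complexity of this task for every dependency graph. If vertex $i$ lies in $d_i$ cliques of size at most $t$, the answer is
$$\Theta\Big(\big(\textstyle\sum_i\sqrt{d_i}\big)^2/\varepsilon^2\Big).$$
When the graph is unknown, it is $\Theta(n^{t+1}/\varepsilon^2)$. Our algorithm runs in polynomial time, outputs an MRF, and works at every constant temperature. For Ising models it uses $O(n^3/\varepsilon^2)$ samples, where earlier results give $\tilde O(n^4/\varepsilon^2)$.

With $O(n^t/\varepsilon^2)$ samples, the same algorithm learns the model at any other fixed temperature, or conditioned on any fixed event, however rare. The analysis rests on a dimension-free reverse Poincaré inequality for low-degree polynomials that needs no mixing assumption.

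## 1 Introduction

A binary $t$-wise Markov random field with dependency graph $G$ is a distribution $\mathcal D_\psi(x)\propto\exp(\psi(x))$ on $\{1,-1\}^n$, where each monomial of the polynomial $\psi$ is a clique of $G$ of size at most $t$. The case $t=2$ is the Ising model. Under standard non-degeneracy conditions, $G$ can be recovered efficiently from $O(\log n)$ samples [Bre15, VMLC16, HKM17, KM17].

Klivans and Meka [KM17, Theorem 7.3] also prove a guarantee of another kind. For models of bounded *width* (the largest $\ell_1$-norm of the coefficients of a partial derivative $\partial_i\psi$), they find an MRF $\mathcal D'$ with
$$\mathcal D_\psi(x)=(1\pm\varepsilon)\,\mathcal D'(x)\qquad\text{for all }x\in\{1,-1\}^n.\tag{1.1}$$
This is much stronger than closeness in statistical distance. A low-temperature model may have whole phases that no sample ever visits, and (1.1) describes them correctly. It also survives conditioning on arbitrary events. Their proof uses $\tilde O(n^{4t}/\varepsilon^4)$ samples. *How many samples does it really take to learn every probability?*

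Later work has concentrated on statistical distance. Devroye, Mehrabian, and Reddad [DMR20] found the minimax rate for Ising models on a given graph, which is governed by the number of parameters. Daskalakis, Kandiros, and Yao [DKY25] nearly match the rate $n^2/\varepsilon^2$ in polynomial time under a modified log-Sobolev inequality. Neither result implies (1.1).

The best bound we know that does imply it for Ising models is $\tilde O(n^4/\varepsilon^2)$. It follows from the Frobenius-norm guarantee of Dagan, Daskalakis, Dikkala, and Kandiros [DDDK21]; see also [DKY25]. For larger $t$, the known arguments [KM17, CK24] add up the errors of about $n^t$ coefficients. That costs $n^{2t}/\varepsilon^2$ samples even when each coefficient is estimated optimally.

### 1.1 Our Results

As in [KM17], a distribution is *$\delta$-unbiased* if each variable takes each value with probability at least $\delta$, whatever the values of the others. This is our only assumption on the MRF. It follows from bounded width, and for $t\ge3$ it is weaker. Let $d_i$ be the number of cliques of $G$ of size at most $t$ that contain $i$, and put
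$$W=\sum_{i=1}^n\sqrt{d_i}.$$
For fixed $t\ge2$ and $\delta\le1/4$ we prove the following.

- **Every graph.** Given $G$, a polynomial-time algorithm achieves (1.1) from $O(W^2/\varepsilon^2)$ samples (Theorem 5.1). For every $G$ and all small $\varepsilon$, any algorithm needs $\Omega(W^2/\varepsilon^2)$ samples (Theorem 6.2).

- **Unknown graph.** The sample complexity is $\Theta(n^{t+1}/\varepsilon^2)$. The lower bound holds for models of width $O(\varepsilon/n)$, so this settles the question in the exact setting of [KM17] (Theorem 6.3).

- **Fewer targets.** For an unknown graph, the probabilities of any $K$ prescribed configurations can be learned from $O(n^t\log(2K)/\varepsilon^2)$ samples, and this is tight. With $O(n^t/\varepsilon^2)$ samples we learn, in statistical distance, the model at any other fixed temperature or conditioned on any fixed event (Theorem 5.2).

For example, the complexity is $\Theta(n^2/\varepsilon^2)$ on graphs of bounded degree, and $\Theta(n^2\Delta/\varepsilon^2)$ for Ising models on $\Delta$-regular graphs. It is not simply $n$ times the number of parameters: adding a clique on $n^{2/3}$ vertices to a bounded-degree Ising model changes it by only a constant factor. If the model has bounded width and is identifiable in the sense of [KM17], their Theorem 7.2 finds $G$ first, so the bound $O(W^2/\varepsilon^2)$ needs no prior knowledge of $G$.

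Our constants are polynomial in $1/\delta$ for fixed $t$, and hence singly exponential in the width. We have not optimized their dependence on $t$ and $\delta$.

### 1.2 Our Approach

We begin as in [KM17]. If $Z\sim\mathcal D_\psi$, then $\mathbb E[Z_i\mid Z_{-i}]=\tanh(\partial_i\psi(Z))$, so each vertex gives a generalized linear model (GLM) with $d_i$ features. Three further steps are needed.

*From typical points to all points.* For general $\delta$-unbiased distributions, passing from average error to worst-case error loses a factor equal to the number of monomials, as in [KM17, Lemma 6.4]. For instance, under the distribution proportional to $\exp(-|\sum_i x_i|)$, the function $\sum_ix_i$ has second moment $O(1)$ and maximum $n$. We show that when $\psi$ also has low degree, the loss is only the square root of the number of monomials. This follows from the inequality
$$\sum_i\mathbb E[(\partial_ig(Z))^2]\le C\,\mathrm{Var}[g(Z)]\qquad(\deg g\le t).$$
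The opposite inequality is the Poincaré inequality, which can fail badly at low temperature. This one always holds.

*Adding up the vertices.* The $n$ regressions share their samples, and the label of one is a feature of the others. We show that their errors nevertheless add up as if they were independent. A union bound at each dyadic scale of the degree sequence then produces $W$.

*Removing bias.* This cancellation applies to noise but not to bias. In $d$ dimensions, the bias of maximum likelihood can dominate its noise until there are about $d^2$ samples [Por88]. The jackknife lowers this to $d^{3/2}$ for light-tailed features [LSMDW24]. We have $d\approx n^{t-1}$, only $n^{t+1}$ samples, and no such tail bounds.

We therefore expand the link function around a pilot estimate and replace each power in the expansion by a product of independent estimates. This device is known in functional estimation; see Koltchinskii and Li [KL23] and the references there. Our pilot may be far off on rare inputs, so we apply the device recursively, to a link that is made exactly linear near the pilot.

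### 1.3 Organization

Section 3 gives the GLM subroutine, and Section 4 proves the inequalities for polynomials. Section 5 combines them to learn MRFs. The lower bounds are in Section 6, and Section 7 treats larger alphabets.

## 2 Preliminaries

Our notation is as follows.

- Functions on $\{1,-1\}^n$ are identified with multilinear polynomials. We write $x^S=\prod_{i\in S}x_i$, and $\partial_i,\partial_S$ for partial derivatives. The maximum $\|f\|_\infty$ of $|f|$ is the same over $\{1,-1\}^n$ and over $[-1,1]^n$.

- A *pattern* $\mathcal F$ is a family of nonempty subsets of $[n]$ of size at most $t$ that contains all singletons and is closed under taking nonempty subsets. The cliques of size at most $t$ in a graph form a pattern. An unknown graph corresponds to the *complete* pattern. Put $d_i=|\{S\in\mathcal F:i\in S\}|$ and $W=\sum_i\sqrt{d_i}$. We number the vertices so that $d_1\ge\dots\ge d_n$.

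- An *$\mathcal F$-model* is a distribution $\mathcal D_\psi$ with $\psi\in\mathrm{span}\{x^S:S\in\mathcal F\}$. The function $h_i=\partial_i\psi$ lies in the $d_i$-dimensional space $V_i=\mathrm{span}\{x^{S\setminus\{i\}}:i\in S\in\mathcal F\}$.

- Fix $\delta\le1/4$. Let $\lambda=\frac12\ln\frac{1-\delta}{\delta}$ and $\kappa=1-\tanh^2\lambda=4\delta(1-\delta)$. The model is $\delta$-unbiased exactly when $\|h_i\|_\infty\le\lambda$ for all $i$.

- $C$ denotes a quantity that may change from line to line and is at most $\delta^{-a}$, where $a$ depends only on $t$ (in Section 3, only on $\gamma$).

- $\langle f,g\rangle$ and $\|g\|$ are the $L^2$ inner product and norm under the distribution of one example. The symbol $\|\cdot\|_{L^p}$ refers to moments over the training sample.

We use the following standard facts.

**Fact 2.1.** Let $p\ge2$.

1. (Hoeffding) A sum of independent mean-zero variables bounded by $a_1,\dots,a_m$ has $L^p$ norm $O\big((p\sum_s a_s^2)^{1/2}\big)$.
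2. ([Pin94]) Consider $m$ i.i.d. vectors in a Euclidean space, of length at most $B$ and mean squared length at most $\sigma^2$. The distance from their average to its expectation has $L^p$ norm $O(\sigma\sqrt{p/m}+Bp/m)$.
3. If $\|\xi\|_{L^p}\le\sigma\sqrt p$ for all $p\ge2$, then $\Pr[|\xi|>s]\le2\exp(-\Omega(s^2/\sigma^2))$.

**Fact 2.2** ([OD14, Theorem 9.22]). If $\deg g\le t$, then $\mathbb E|g|\ge e^{-t}(\mathbb E g^2)^{1/2}$ under the uniform distribution.

**Fact 2.3** (cf. [FHKL16]). If $\deg f\le t$ and $x\in\{1,-1\}^n$, then $\sum_i|\partial_if(x)|\le2t^2\|f\|_\infty$.

*Proof.* Let $A=\{i:x_i\partial_if(x)>0\}$. The polynomial $q(s)=f(sx_A,x_{[n]\setminus A})$ has degree at most $t$ and is bounded by $\|f\|_\infty$ on $[-1,1]$. Markov's inequality for polynomials gives $\sum_{i\in A}|\partial_if(x)|=q'(1)\le t^2\|f\|_\infty$. The same argument applies to the complement of $A$. ∎

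## 3 Learning Generalized Linear Models with Small Bias

Let $(X,Y)$ be a random example, with $X$ finitely supported and $Y\in[-1,1]$. Let $V\ne0$ be a linear space of functions of $X$, given by a basis, and assume that
$$\mathbb E[Y\mid X]=\tanh h(X)\text{ for some }h\in V\text{ with }\|h\|_\infty\le\lambda,\qquad\|g\|_\infty\le\sqrt R\,\|g\|\text{ for all }g\in V.$$
Let $k_x\in V$ represent evaluation at $x$, so that $g(x)=\langle g,k_x\rangle$ and $\|k_x\|\le\sqrt R$. Define an operator $H$ on $V$ by $\langle Hf,g\rangle=\mathbb E[\tanh'(h)fg]$. Its eigenvalues lie in $[\kappa,1]$.

The next theorem says that the error of our estimator, in each direction, is an average of independent mean-zero terms plus a small remainder.

**Theorem 3.1.** Fix $\gamma\in(0,1)$, and suppose that $m\ge C$ and $R\le m^{1-\gamma}$. Algorithm 1 uses $O_\gamma(m)$ examples, runs in polynomial time, and returns $v\in V$ with the following property. There is an event $\Omega$ of probability at least $1-Cm\exp(-m^{\gamma/2}/C)$ such that, for all $g\in V$ and $p\ge2$,
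$$\Big\|\mathbf 1_\Omega\Big(\langle v-h,g\rangle-\hat{\mathbb E}\big[(Y-\tanh h)\,H^{-1}g\big]\Big)\Big\|_{L^p}\le\frac{Cp\sqrt R}{m}\|g\|.$$
Here $\hat{\mathbb E}$ is the average over the last $m$ examples.

We first describe the algorithm. Put $\rho=m^{-\gamma/8}\le1/4$ and $L=\lceil8/\gamma\rceil$. Write $[a]_r$ for the point of $[-r,r]$ nearest to $a$, and let $T_k=\tanh^{(k)}/k!$.

Let $u$ equal $\tanh$ on $[-\lambda,\lambda]$, continued linearly with slope $\kappa$ outside. Then $\kappa\le u'\le1$ and $u'$ is $1$-Lipschitz. For $|c|\le\lambda$ define
$$u_c(a)=u\big(a-[a-c]_\rho\big)+u'(c)\,[a-c]_\rho.$$
This function has slopes in $[\kappa,1]$, and on $[c-\rho,c+\rho]$ it is the tangent line of $\tanh$ at $c$. By the mean value theorem,
$$|u_c(a)-u(a)|\le\rho\,|a-c|\qquad\text{for all }a.\tag{3.1}$$

> **Algorithm 1.** Return Refine($L$), where Refine($0$) returns $0$ and Refine($\ell$) does the following.
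>
> 1. Call Refine($\ell-1$) $L+1$ times, on disjoint sets of examples, to get $v_0,\dots,v_L$.
> 2. Define the following functions of $x$:
> $$c=[v_0]_\lambda,\qquad s_j=[v_j-c]_\rho,\qquad Q=\sum_{k=2}^LT_k(c)\,s_1\cdots s_k.$$
> 3. Draw $m$ fresh examples, with average $\hat{\mathbb E}$. If their Gram matrix on $V$ is singular, return $0$. Otherwise return the $v\in V$ satisfying
> $$\hat{\mathbb E}\big[(u_c(v)+Q-Y)\,g\big]=0\qquad\text{for all }g\in V.\tag{3.2}$$

In the empirical norm, (3.2) is the optimality condition of a $\kappa$-strongly convex, $1$-smooth function, so gradient descent solves it at a linear rate. An optimization error of $\rho^L$ can be absorbed in the term $b$ below, and we ignore it.

**Lemma 3.2.** For $0\le\ell\le L$, the output of Refine($\ell$) can be written as $v=h+\xi+b$. Here $\xi,b\in V$ and an event $\Omega$ are determined by the examples used in that call, and:

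(a) $\|\langle\xi,g\rangle\|_{L^p}\le C\sqrt{p/m}\,\|g\|$ for all $g\in V$ and $p\ge2$;

(b) $\|b\|\le C\rho^\ell$ on $\Omega$;

(c) $\Pr[\Omega^c]\le Cm\exp(-m^{\gamma/2}/C)$.

*Proof.* We use induction on $\ell$. The constants may grow at each of the $L$ levels. For $\ell=0$, take $\xi=0$, $b=-h$, and $\Omega$ the sure event. For $\ell\ge1$, let $(\xi_j,b_j,\Omega_j)$ belong to $v_j$. These triples are independent of one another and of the fresh examples.

Let $E$ be the event that $\frac12\|g\|^2\le\hat{\mathbb E}g^2\le2\|g\|^2$ for all $g\in V$. It depends only on the fresh $X$'s. Since $\dim V=\mathbb E\|k_X\|^2\le R$, the matrix Chernoff bound [Tro12, Theorem 1.1] gives $\Pr[E^c]\le2R\,e^{-m/(8R)}$.

For a function $\omega$, define a self-adjoint operator $A_\omega$ on $V$ by $\langle A_\omega f,g\rangle=\hat{\mathbb E}[\omega fg]$, and let $\hat H=A_{u'(c)}$. On $E$,
$$\|A_\omega f\|\le\big(2\,\hat{\mathbb E}[\omega^2f^2]\big)^{1/2}\le2\|\omega\|_\infty\|f\|,\qquad\|\hat H^{-1}\|\le2/\kappa.\tag{3.3}$$

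*The noise.* Let $s=[h-c]_\rho$ and $Q_*=\sum_{k=2}^LT_k(c)s^k$. Telescoping gives
$$Q-Q_*=\sum_{j=1}^La_j\,(s_j-s),\qquad a_j=\sum_{k=\max(j,2)}^LT_k(c)\,s^{k-j}s_1\cdots s_{j-1}.$$
The function $a_j$ depends only on $v_0,\dots,v_{j-1}$. Each of its terms contains at least one clipped factor, and $|h-c|\le|h-v_0|$. Hence
$$|a_j|\le C\rho\qquad\text{and}\qquad|a_j|\le C\sum_{l=0}^{j-1}|v_l-h|.\tag{3.4}$$
Define $\zeta\in V$ by $\langle\zeta,g\rangle=\hat{\mathbb E}[(Y-u(h))g]$. On $E$ set
$$\xi=\hat H^{-1}\Big(\zeta-\sum_{j=1}^LA_{a_j}\xi_j\Big),\tag{3.5}$$
and off $E$ set $\xi=0$. Let $b=v-h-\xi$. On $E$,
$$\langle\xi,g\rangle=\langle\zeta,\hat H^{-1}g\rangle-\sum_{j=1}^L\langle\xi_j,A_{a_j}\hat H^{-1}g\rangle.\tag{3.6}$$
For the first term, condition on the recursive calls and the fresh $X$'s, and apply Hoeffding's inequality. For the $j$th term of the sum, condition on calls $0,\dots,j-1$ and the fresh $X$'s, and apply (a) to $\xi_j$. Together with (3.3), this proves (a), even conditionally on the fresh $X$'s.

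Let $E'$ be the event that $|\xi|,|\xi_0|,\dots,|\xi_L|\le\rho^2$ at all $m$ fresh points. Given the fresh $X$'s, each of these values has $L^p$ norm at most $C\sqrt{pR/m}\le C\rho^4\sqrt p$. By Fact 2.1(3), the event $\Omega=E\cap E'\cap\bigcap_j\Omega_j$ satisfies (c).

*The bias.* Work on $\Omega$. Equation (3.5) says that $u'(c)\xi+\sum_ja_j\xi_j+u(h)-Y$ is orthogonal to $V$ under $\hat{\mathbb E}$. Subtracting this from (3.2), we get
$$\hat{\mathbb E}\big[(u_c(v)-u_c(h+\xi))\,g\big]=\hat{\mathbb E}\big[(\Delta_1+\Delta_2+\Delta_3)\,g\big]\qquad\text{for all }g\in V,$$
where
$$\Delta_1=u_c(h)+u'(c)\xi-u_c(h+\xi),\qquad\Delta_2=u(h)-u_c(h)-Q_*,\qquad\Delta_3=\sum_{j=1}^La_j(\xi_j-s_j+s).$$
Take $g=b$. Since the slopes of $u_c$ are at least $\kappa$, Cauchy–Schwarz gives
$$\kappa^2\,\hat{\mathbb E}b^2\le\hat{\mathbb E}(\Delta_1+\Delta_2+\Delta_3)^2.$$
Fix a fresh point, and let $B=\max_{0\le j\le L}|b_j|$ at that point. There are two cases.

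- Suppose $B\le\rho/4$. Then $|v_j-h|\le\rho/2$ for all $j$, so $h$, $h+\xi$ and all the $v_j$ are within $\rho$ of $c$. Thus $\Delta_1=0$, the term $\Delta_2$ is a Taylor remainder of size at most $C\rho^{L+1}$, and $\Delta_3=-\sum_ja_jb_j$.

- Suppose $B>\rho/4$. Then $|\Delta_1|\le|\xi|\le\rho^2$ and $|\Delta_3|\le C\rho^2$. By (3.1), $|\Delta_2|\le\rho(\rho^2+B)+C\rho^2$. All three are at most $C\rho B$.

In both cases $|\Delta_1+\Delta_2+\Delta_3|\le C\rho B+C\rho^{L+1}$. The functions $b$ and $b_j$ lie in $V$, so on $E$ their empirical and true norms are comparable. Therefore
$$\|b\|\le C\rho\sum_j\|b_j\|+C\rho^{L+1}\le C\rho^\ell.\qquad∎$$

*Proof of Theorem 3.1.* We keep the notation of the last proof, with $\ell=L$. Assume $\|g\|=1$, and put $g^*=H^{-1}g$ and $\tau=\sqrt{pR/m}$. On $E$ define
$$w=\hat H^{-1}(H-\hat H)g^*=\hat H^{-1}g-g^*,\qquad w_j=A_{a_j}(g^*+w).$$
By (3.6), the quantity to be bounded is
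$$\langle v-h,g\rangle-\langle\zeta,g^*\rangle=\langle b,g\rangle+\langle\zeta,w\rangle-\sum_{j=1}^L\langle\xi_j,w_j\rangle.$$
On $\Omega$ we have $|\langle b,g\rangle|\le C\rho^L\le C/m$.

Let $E_j=E\cap\Omega_0\cap\dots\cap\Omega_{j-1}$, which contains $\Omega$. We claim that $\mathbf 1_{E_1}\|w\|$ and $\mathbf 1_{E_j}\|w_j\|$ have $L^p$ norm at most $C\tau$. The vectors $\mathbf 1_{E_1}w$ and $\mathbf 1_{E_j}w_j$ are fixed by the respective conditionings used after (3.6). So the claim bounds each remaining term by $C\tau\sqrt{p/m}=Cp\sqrt R/m$, as required.

To prove the claim, note that $\rho^{L-1}\le m^{-1/2}$. Lemma 3.2 therefore gives $\|\mathbf 1_{\Omega_l}(v_l-h)(x)\|_{L^p}\le C\tau$ for each fixed $x$. Let
$$\theta_l=\mathbf 1_{E\cap\Omega_l}\big(\hat{\mathbb E}[(v_l-h)^2(g^*)^2]\big)^{1/2}.$$
Conditioning on the fresh $X$'s and using the triangle inequality in $L^{p/2}$, we get $\|\theta_l\|_{L^p}\le C\tau$. By (3.3), (3.4) and the Lipschitz property of $u'$,
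$$\mathbf 1_{E_j}\|A_{a_j}g^*\|\le C\sum_{l<j}\theta_l,\qquad\mathbf 1_{E_1}\|(\hat H-A_{u'(h)})g^*\|\le C\theta_0.$$

Finally, $(A_{u'(h)}-H)g^*$ is the centered average of the i.i.d. vectors $u'(h(X))g^*(X)k_X$. These have length at most $CR$ and mean squared length at most $CR$. By Fact 2.1(2), the length of the centered average has $L^p$ norm at most $C(\tau+\tau^2)$. On $E$ this length is also at most $C$, so its $L^p$ norm on $E$ is at most $C\tau$ whether or not $\tau\le1$. These estimates and (3.3) prove the claim. ∎

## 4 Bounding Polynomials from Their $\ell_2$ Norm

In this section $Z\sim\mathcal D_\psi$ is a $\delta$-unbiased $\mathcal F$-model. Define the functions
$$r_i=x_i-\tanh h_i,\qquad\omega_i=1-\tanh^2h_i\in[\kappa,1],\qquad J_{ij}=|\partial_i\partial_j\psi|.$$
Given $Z_{-i}$, the variable $r_i(Z)$ has mean zero and variance $\omega_i$. Any function $F$ is $x_i\partial_iF$ plus a function of $x_{-i}$, so we can integrate by parts:
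$$\mathbb E[r_iF]=\mathbb E[\omega_i\,\partial_iF].\tag{4.1}$$
Applying Fact 2.3 to $h_i$ shows that, at every point of the cube,
$$\sum_jJ_{ij}\le\Lambda:=2t^2\lambda.\tag{4.2}$$
This is where we use the low degree of $\psi$.

The first lemma says that the residuals at different vertices are nearly orthogonal. The computation is in the spirit of Chatterjee's analysis of pseudo-likelihood [Cha07].

**Lemma 4.1.** Let $g_1,\dots,g_n$ be functions such that $g_i$ does not depend on $x_i$. Put $A^2=\sum_i\|g_i\|^2$ and $B^2=\sum_{i,j}\|\partial_jg_i\|^2$. Then
$$\Big\|\sum_ir_ig_i\Big\|\le(1+2\Lambda)A+B.$$

*Proof.* Expand the square. The diagonal terms contribute at most $A^2$. For the others we use the product rule $\partial_i(FG)=F\,\partial_iG+G^{\oplus i}\,\partial_iF$, where $G^{\oplus i}$ is $G$ with its $i$th input negated. For $i\ne j$, two applications of (4.1) give
$$\begin{aligned}\mathbb E[r_ig_ir_jg_j]&=\mathbb E[r_j\,\omega_ig_i\,\partial_ig_j]+\mathbb E[\omega_ig_i\,g_j^{\oplus i}\,\partial_ir_j]\\&=\mathbb E\big[\omega_j\,\partial_ig_j\,(g_i\,\partial_j\omega_i+\omega_i^{\oplus j}\,\partial_jg_i)\big]+\mathbb E[\omega_ig_i\,g_j^{\oplus i}\,\partial_ir_j].\end{aligned}$$
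Both $\tanh$ and $\tanh^2$ are $1$-Lipschitz, so $|\partial_ir_j|$ and $|\partial_j\omega_i|$ are at most $J_{ij}$. Also $|g_j^{\oplus i}|\le|g_j|+2|\partial_ig_j|$. Hence
$$|\mathbb E[r_ig_ir_jg_j]|\le\mathbb E\big[J_{ij}|g_i||g_j|+3J_{ij}|g_i||\partial_ig_j|+|\partial_ig_j||\partial_jg_i|\big].$$
By (4.2) and Cauchy–Schwarz, the three terms sum over $i\ne j$ to at most $\Lambda A^2$, $3\Lambda AB$ and $B^2$ respectively. Finally, $(1+\Lambda)A^2+3\Lambda AB+B^2\le((1+2\Lambda)A+B)^2$. ∎

The coefficient of $B$ involves one more derivative, so for polynomials we can induct on the degree.

**Lemma 4.2 (reverse Poincaré inequality).** If $\deg g\le t$, then $\sum_i\|\partial_ig\|^2\le C\,\mathrm{Var}[g(Z)]$.

*Proof.* Let $C_0=0$ and $C_k=(1+2\Lambda+C_{k-1})/\kappa$. We show by induction on $k$ that $A:=(\sum_i\|\partial_ig\|^2)^{1/2}\le C_k\|g\|$ whenever $\deg g\le k$. Applying this to $g-\mathbb Eg$ gives the lemma.

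The case $k=0$ is trivial. For $k\ge1$, use Lemma 4.1 with $g_i=\partial_ig$. Each $g_i$ has degree at most $k-1$, so $B\le C_{k-1}A$. By (4.1),
$$\kappa A^2\le\sum_i\mathbb E[\omega_i(\partial_ig)^2]=\mathbb E\Big[g\sum_ir_i\,\partial_ig\Big]\le\|g\|\,(1+2\Lambda+C_{k-1})\,A.\qquad∎$$

**Lemma 4.3.** Every $g\in V_i$ satisfies $\|g\|_\infty^2\le Cd_i\|g\|^2$.

*Proof.* Iterating Lemma 4.2 gives $\sum_S\|\partial_Sg\|^2\le C\|g\|^2$. Fix $y\in[-1,1]^n$ and expand $g$ around the random point $Z$:
$$g(y)=\sum_S\partial_Sg(Z)\prod_{j\in S}(y_j-Z_j).$$
The derivative $\partial_Sg$ vanishes unless $i\notin S$ and $S\cup\{i\}\in\mathcal F$, which leaves $d_i$ terms. Thus $g(y)^2\le4^td_i\sum_S(\partial_Sg(Z))^2$. Now take expectations over $Z$. ∎

## 5 Learning Markov Random Fields Pointwise

We now state the upper bounds. Both are achieved by the following algorithm, which uses $N=O_t(m)$ samples.

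> **Algorithm 2.**
>
> 1. For each $i$, run Algorithm 1 with $X=Z_{-i}$, $Y=Z_i$, $V=V_i$ and $\gamma=1/(t+1)$. Use the same samples, in the same order, for all $i$. Call the result $\hat h_i$.
> 2. Return $\varphi(x)=\sum_ix_i\,\hat h_i(x_1,\dots,x_{i-1},0,\dots,0)$.

Because the vertices are sorted, Step 2 takes each coefficient from a vertex of its monomial with the smallest $d_i$. The output $\mathcal D_\varphi$ is an $\mathcal F$-model.

**Theorem 5.1.** Let $\mathcal D_\psi$ be a $\delta$-unbiased $\mathcal F$-model and let $\varepsilon\in(0,1/2]$. Given $\mathcal F$, $\delta$ and $N\ge CW^2/\varepsilon^2$ samples, Algorithm 2 runs in time $\mathrm{poly}(N)$. With probability at least $0.9$, we have $\|\varphi-\psi\|_\infty\le\varepsilon/4$, and hence
$$\mathcal D_\psi(x)=(1\pm\varepsilon)\,\mathcal D_\varphi(x)\qquad\text{for all }x.$$
In particular, $Cn^{t+1}/\varepsilon^2$ samples suffice when the graph is unknown.

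For a nonzero function $\mu\ge0$ on the cube and $\beta\in\mathbb R$, let $\mathcal D_\psi^{\mu,\beta}$ be the distribution proportional to $\mu(x)e^{\beta\psi(x)}$. This covers changes of temperature, conditioning on an event, and adding arbitrary new interactions.

**Theorem 5.2.** Let $\mathcal D_\psi$ be a $\delta$-unbiased $t$-wise MRF and let $\varepsilon\in(0,1/2]$. Run Algorithm 2 on $N$ samples with the complete pattern.

1. Fix $\mu$ and $\beta$. If $N\ge Cn^t/\varepsilon^2$, then with probability at least $0.9$ we have $d_{TV}(\mathcal D_\psi^{\mu,\beta},\mathcal D_\varphi^{\mu,\beta})\le|\beta|\varepsilon$.
2. Fix a nonempty $U\subseteq\{1,-1\}^n$. If $N\ge Cn^t\log(2|U|)/\varepsilon^2$, then with probability at least $0.9$ we have $\mathcal D_\psi(x)=(1\pm\varepsilon)\mathcal D_\varphi(x)$ for all $x\in U$.

The algorithm is not told $\mu$, $\beta$ or $U$.

### 5.1 The error at one configuration

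For $A\subseteq[n]$ let $d(A)=\sum_{i\in A}d_i$ and
$$f_A(x)=\sum_{i\in A}x_i\,(\hat h_i-h_i)(x_1,\dots,x_{i-1},0,\dots,0).$$
Grouping the monomials of $\psi$ by their largest index shows that $f_{[n]}=\varphi-\psi$.

**Lemma 5.3.** Suppose $m\ge C\max(n,d_1^{1+1/t})$. There is an event $\Omega$ of probability at least $0.99$ such that, for all $A\subseteq[n]$, $x\in\{1,-1\}^n$ and $p\ge2$,
$$\|\mathbf 1_\Omega f_A(x)\|_{L^p}\le C\Big(\sqrt{p\,d(A)/m}+p\,d(A)/m\Big).$$

*Proof.* By Lemma 4.3 and the assumption on $m$, Theorem 3.1 applies at vertex $i$ with $R=Cd_i\le m^{t/(t+1)}$. Let $\Omega$ be the intersection of the $n$ resulting events. It fails with probability at most $Cm^2\exp(-m^{\gamma/2}/C)\le0.01$.

Let $k_i\in V_i$ represent evaluation at $(x_1,\dots,x_{i-1},0,\dots,0)$. Put $g_i=x_iH_i^{-1}k_i$, where $H_i$ is the operator $H$ at vertex $i$ and $x_i$ is a fixed sign. By Lemma 4.3, $\|k_i\|$ and $\|g_i\|$ are at most $C\sqrt{d_i}$, and $\|g_i\|_\infty\le Cd_i$. Summing Theorem 3.1 over $i\in A$ gives
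$$\big\|\mathbf 1_\Omega\big(f_A(x)-\hat{\mathbb E}F\big)\big\|_{L^p}\le Cp\,d(A)/m,\qquad\text{where }F=\sum_{i\in A}r_ig_i.$$
The variable $F(Z)$ has mean zero, and $|F|\le C\,d(A)$. Lemmas 4.1 and 4.2 give $\mathbb EF^2\le C\sum_{i\in A}\|g_i\|^2\le C\,d(A)$. Fact 2.1(2) now bounds $\hat{\mathbb E}F$. ∎

### 5.2 The error at all configurations

*Proof of Theorem 5.1.* We first check that $m\ge CW^2$ is enough for Lemma 5.3. Clearly $W\ge n$. Since the degrees are sorted, $d_i\le W^2/i^2$. At most $\min(d_i,i^{t-1})$ members of $\mathcal F$ have largest element $i$. With $q=W^{2/(t+1)}$, it follows that
$$d_1\le|\mathcal F|\le\sum_{i\le q}i^{t-1}+\sum_{i>q}\frac{W^2}{i^2}\le q^t+\frac{2W^2}{q}=3W^{2t/(t+1)}.$$
Thus $d_1^{1+1/t}\le9W^2$, as needed.

Split $[n]$ into the blocks $A_k=\{i\le n:2^k\le i<2^{k+1}\}$, and let $\alpha_k=2^k\sqrt{d_{2^k}}$. For $k\ge1$ we have $\alpha_k\le2\sum_{2^{k-1}<i\le2^k}\sqrt{d_i}$. With $p_k=2^{k+1}$, we therefore have
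$$\sum_k\alpha_k\le2W,\qquad p_k\,d(A_k)\le2\alpha_k^2.\tag{5.1}$$
The function $f_{A_k}$ depends on fewer than $p_k$ coordinates, so $\|f_{A_k}\|_\infty$ is a maximum of at most $2^{p_k}$ values. Bounding the $p_k$th power of this maximum by a sum,
$$\mathbb E\big[\mathbf 1_\Omega\|f_{A_k}\|_\infty\big]\le2\max_x\|\mathbf 1_\Omega f_{A_k}(x)\|_{L^{p_k}}\le C\Big(\frac{\alpha_k}{\sqrt m}+\frac{\alpha_k^2}{m}\Big).\tag{5.2}$$
Summing over $k$ gives
$$\mathbb E\big[\mathbf 1_\Omega\|\varphi-\psi\|_\infty\big]\le C\Big(\frac W{\sqrt m}+\frac{W^2}m\Big).$$
This is at most $\varepsilon/100$ when the constant in the sample size is large enough. By Markov's inequality, $\|\varphi-\psi\|_\infty\le\varepsilon/4$ with probability at least $0.9$. On that event the ratio $\mathcal D_\psi(x)/\mathcal D_\varphi(x)$ lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$ for all $x$.

For the complete pattern, $d_i\le n^{t-1}$, so $W^2\le n^{t+1}$. ∎

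*Proof of Theorem 5.2.* Lemma 5.3 applies because $d_1^{1+1/t}\le n^t$. Let $f=\varphi-\psi$ and $\sigma=\sqrt{n^t/m}$. By the choice of the constant in $N$, we may make $\sigma/\varepsilon$ smaller than any given $1/C$. The lemma gives $\|\mathbf 1_\Omega f(x)\|_{L^p}\le Cp\sigma$ for all $x$ and all $p\ge1$.

For (1), we may assume that $|\beta|\varepsilon\le1$. Since $p!\ge(p/e)^p$,
$$\mathbb E\big[\mathbf 1_\Omega|e^{\beta f(x)}-1|\big]\le\sum_{p\ge1}\frac{(Cp|\beta|\sigma)^p}{p!}\le C|\beta|\sigma\qquad\text{for every }x.\tag{5.3}$$
Let $\nu=\mathcal D_\psi^{\mu,\beta}$, which does not depend on the samples, and let $M=\mathbb E_\nu e^{\beta f}$. The distribution $\mathcal D_\varphi^{\mu,\beta}$ has density $e^{\beta f}/M$ with respect to $\nu$. Their statistical distance is therefore at most
$$\tfrac12|M-1|+\tfrac12\mathbb E_\nu|e^{\beta f}-1|\le\mathbb E_\nu|e^{\beta f}-1|.$$
Average (5.3) over $\nu$ and apply Markov's inequality.

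For (2), take $p=2+\ln|U|$. As in (5.2),
$$\mathbb E\Big[\mathbf 1_\Omega\max_{x\in U}|f(x)|\Big]\le C(\sigma\sqrt p+\sigma^2p).$$
Equation (5.3) with $\beta=1$ gives $\mathbb E[\mathbf 1_\Omega|\mathbb E_{\mathcal D_\psi}e^f-1|]\le C\sigma$. Hence, with probability at least $0.9$, both $\max_U|f|$ and $|\mathbb E_{\mathcal D_\psi}e^f-1|$ are at most $\varepsilon/4$. The claim follows because $\mathcal D_\psi(x)/\mathcal D_\varphi(x)=e^{-f(x)}\,\mathbb E_{\mathcal D_\psi}e^f$. ∎

## 6 Lower Bounds

Let $\varepsilon\le1/2$. We say that an algorithm *learns $\mathcal D$ on $U$* if, with probability at least $2/3$, it outputs numbers $P(x)$ such that $\mathcal D(x)=(1\pm\varepsilon)P(x)$ for all $x\in U$. There is no restriction on its running time or on the form of $P$. Both lower bounds use the following version of Assouad's method (see [Tsy09]).

**Lemma 6.1.** Let $(g_j)$ be finitely many functions on the cube, with weights $w_j\ge0$ that sum to $1$. For sign vectors $\sigma,\sigma'$, let $\psi_\sigma=\sum_j\sigma_jg_j$ and $\mathrm{dist}(\sigma,\sigma')=\sum_{j:\sigma_j\ne\sigma'_j}w_j$. Suppose that:

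1. whenever $\mathrm{dist}(\sigma,\sigma')>0.1$, the maximum and minimum of $\psi_\sigma-\psi_{\sigma'}$ on $U$ differ by more than $5\varepsilon$;
2. $\mathbb E_{\mathcal D_\psi}g_j^2\le v$ for all $j$ and all $\psi$ in the convex hull of the $\psi_\sigma$.

Then any algorithm that learns $\mathcal D_{\psi_\sigma}$ on $U$ for at least 99% of the vectors $\sigma$ uses more than $1/(100v)$ samples.

*Proof.* Suppose it uses $N\le1/(100v)$ samples. Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. The KL divergence between the two models is $\int_0^1(1-s)\mathrm{Var}_s(2g_j)\,ds\le2v$, where $\mathrm{Var}_s$ is taken under the model with polynomial $(1-s)\psi_\sigma+s\psi_{\sigma'}$. By Pinsker's inequality, the two laws of $N$ samples are at statistical distance at most $0.1$.

Consequently, for uniformly random $\sigma$, any estimate $\hat\sigma$ is wrong in each coordinate with probability at least $0.45$. Thus $\mathbb E\,\mathrm{dist}(\hat\sigma,\sigma)\ge0.45$, which forces $\Pr[\mathrm{dist}(\hat\sigma,\sigma)\le0.1]<0.62$.

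Now let $\hat\sigma$ be any sign vector whose model is $(1\pm\varepsilon)P$ on $U$, if one exists. With probability at least $0.66$, the true $\sigma$ is such a vector. In that case $\psi_\sigma-\psi_{\hat\sigma}$ varies on $U$ by at most $2\ln\frac{1+\varepsilon}{1-\varepsilon}\le5\varepsilon$, so $\mathrm{dist}(\hat\sigma,\sigma)\le0.1$. This is a contradiction. ∎

**Theorem 6.2.** For every $t$ there are $c_t,\varepsilon_t>0$ such that the following holds for every pattern $\mathcal F$ and every $\varepsilon\le\varepsilon_t$. An algorithm that learns all $\frac14$-unbiased $\mathcal F$-models on $\{1,-1\}^n$ needs at least $c_tW^2/\varepsilon^2$ samples.

*Proof.* Let $K=50t^2e^t$ and $a=K\varepsilon/W$. For $S\in\mathcal F$ take
$$g_S=a\,x^S,\qquad w_S=\frac1W\sum_{i\in S}d_i^{-1/2}.$$
The weights sum to $1$, and condition 2 holds with $v=a^2$.

Condition 1 follows from a mixed-norm inequality of Littlewood's type. Let $f=\psi_\sigma-\psi_{\sigma'}$, and let $n_i\le d_i$ count the sets $S\ni i$ with $\sigma_S\ne\sigma'_S$. Under the uniform distribution, $\mathbb E(\partial_if)^2=4a^2n_i$. By Facts 2.3 and 2.2,
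$$2t^2\|f\|_\infty\ge\sum_i\mathbb E|\partial_if|\ge2ae^{-t}\sum_i\sqrt{n_i}\ge2ae^{-t}\sum_i\frac{n_i}{\sqrt{d_i}}=2ae^{-t}W\,\mathrm{dist}(\sigma,\sigma').$$
Hence $\|f\|_\infty\ge50\varepsilon\,\mathrm{dist}(\sigma,\sigma')$. Since $f$ has mean zero, its maximum and minimum differ by at least $\|f\|_\infty$.

It remains to show that most of these models are unbiased. Let $\sigma$ be uniform, and group the monomials of $\psi_\sigma$ by the block $A_k$ that contains their largest index. Group $k$ has at most $d(A_k)$ monomials and depends on fewer than $p_k$ coordinates. By Khintchine's inequality and (5.1), its value at any point has $L^{p_k}$ norm at most $\sqrt2\,a\alpha_k$. Arguing as in (5.2),
$$\mathbb E\|\psi_\sigma\|_\infty\le4\sqrt2\,aW\le6K\varepsilon.$$
If $\varepsilon\le1/(1200K)$, then $\|\psi_\sigma\|_\infty\le1/2$ for at least 99% of the vectors $\sigma$. For these, $\|\partial_i\psi_\sigma\|_\infty\le\frac12<\frac12\ln3$, so the model is $\frac14$-unbiased. Now apply Lemma 6.1. ∎

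For $t=2$ these hard instances have bounded width, but for larger $t$ they need not. When the graph is unknown, a second construction has vanishing width.

**Theorem 6.3.** Let $q=\lfloor n/t\rfloor$, $1\le k\le q$ and $\varepsilon\le1/2$. There is a set $U$ of $2^k$ configurations such that learning on $U$ all $t$-wise MRFs of width at most $26\varepsilon/q$ requires $\Omega(kq^t/\varepsilon^2)$ samples.

Taking $k=q$ gives the lower bound $\Omega_t(n^{t+1}/\varepsilon^2)$ for (1.1). The other values of $k$ show that Theorem 5.2(2) is tight.

*Proof.* Choose disjoint sets of vertices $B_1,\dots,B_{t-1}$ of size $q$ and $I_1,\dots,I_k$ of size $\lfloor q/k\rfloor\ge q/(2k)$. Write $\bar x_B$ for the average of $x$ over $B$. Let $a=13\varepsilon/k$, $w_j=1/k$, and
$$g_j=a\,\bar x_{I_j}\,\bar x_{B_1}\cdots\bar x_{B_{t-1}}.$$
The coefficients of $\partial_i\psi_\sigma$ have $\ell_1$-norm $a/|I_j|$ if $i\in I_j$, and $ak/q$ if $i\in B_l$. So the width is at most $26\varepsilon/q$.

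Let $U$ consist of the configurations that are constant on each $I_j$ and equal to $1$ elsewhere. On $U$, the maximum and minimum of $\psi_\sigma-\psi_{\sigma'}$ differ by $4ak\,\mathrm{dist}(\sigma,\sigma')=52\varepsilon\,\mathrm{dist}(\sigma,\sigma')$. This gives condition 1.

Every $\psi$ in the convex hull has $\|\psi\|_\infty\le13/2$, so $\mathcal D_\psi$ has density at most $e^{13}$ with respect to the uniform distribution. Under the uniform distribution, $\mathbb Eg_j^2\le2ka^2/q^t$. Thus condition 2 holds with $v=O(\varepsilon^2/(kq^t))$. ∎

## 7 Extension to General Alphabets

An $\mathcal F$-model on $[k]^n$ is a distribution $\mathcal D$ proportional to $\exp(\sum_{S\in\mathcal F}\psi_S(x_S))$. It is $\delta$-unbiased if each symbol has conditional probability at least $\delta$ at each vertex, given the other vertices.

**Theorem 7.1.** Fix $k\ge2$, $t$ and $\delta\le1/(4k)$, and let $\varepsilon\le\varepsilon_t$. For every pattern $\mathcal F$, the sample complexity of learning $\delta$-unbiased $\mathcal F$-models on all of $[k]^n$ is $\Theta(W^2/\varepsilon^2)$. The upper bound is achieved in polynomial time, with an $\mathcal F$-model as output.

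*Proof.* Let $b=\lceil\log_2k\rceil$, and fix a map $\pi:\{1,-1\}^b\to[k]$ whose fibers have size $1$ or $2$. Replace each symbol of each sample by an independent uniform element of its fiber. The resulting binary distribution $\mathcal D'$ is $\delta/2$-unbiased.

Let $\mathcal F'$ consist of the sets of bits whose underlying vertices form a member of $\mathcal F$. Then $\mathcal D'$ is an $\mathcal F'$-model. The pattern $\mathcal F'$ has order at most $bt$, and $W(\mathcal F')\le b\,2^{bt/2}W$. Theorem 5.1 gives $\varphi'$ that, up to an additive constant, is within $\varepsilon/4$ of $\ln\mathcal D'$.

Choose a representative $y(a)$ in each fiber $\pi^{-1}(a)$, and put
$$\varphi(x)=\varphi'\big(y(x_1),\dots,y(x_n)\big)+\sum_i\ln|\pi^{-1}(x_i)|.$$
Up to the same constant, $\varphi$ is within $\varepsilon/4$ of $\ln\mathcal D$, and it defines an $\mathcal F$-model.

For the lower bound, fix a surjection $[k]\to\{1,-1\}$ and lift the models of Theorem 6.2 in the same way. The lifted models are $1/(4k)$-unbiased. Summing a pointwise approximation of a lifted model over fibers gives a pointwise approximation of the original model. ∎
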